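\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Bd}{\mathbb B^d}
\newcommand{\Vs}{\mathcal V_s}
\newcommand{\Ts}{\mathscr T_s}
\newcommand{\If}{\mathscr I_{X_h}f}
\newcommand{\vn}[1]{\lVert #1\rVert_{\Vs}}
\newcommand{\lt}[1]{\lVert #1\rVert_{L_2(\Bd)}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{Minimum-Norm Interpolation in Weighted Variation Spaces:\\
A Short Proof of the Direct Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

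\begin{abstract}
We give a short and elementary proof of the direct theorem of Li, Shi, and Zhou
for the weighted variation space $\Vs$ of shallow ReLU$^s$ networks on the unit
ball. The theorem bounds the error of minimum-norm interpolation at nodes of
fill distance $h$:
\[
 \lt{f-\If}\lesssim_{d,s}h^{(2s+1)/4}\vn{f}.
\]
To estimate the error at a point, we move the point slightly toward the origin
and freeze the activation pattern of the error there. The result is a
polynomial that is small at the nearby nodes, and hence at the original point.
One integration completes the argument. No partition, reconstruction operator,
or selection of nodes is needed. The proof covers all integers $d,s\ge1$ and all
nonempty finite node sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

A wide neural network can match a finite data set in many ways. Choosing a fit
of least norm is a common model for the choice made by training \cite{BMR}, and
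one would like to know how well such a fit recovers the function that produced
the data.

Let $\Bd$ be the open unit ball of $\R^d$, let $\mathcal F$ be a normed space of
continuous functions on it, and let $X_h\subset\Bd$ be a nonempty finite set
with fill distance
\begin{equation}\label{eq:fill}
 h:=\sup_{x\in\Bd}\min_{y\in X_h}|x-y|.
\end{equation}
A minimum-norm interpolant of $f\in\mathcal F$ is a solution of
\begin{equation}\label{eq:problem}
 \min\bigl\{\lVert g\rVert_{\mathcal F}:g\in\mathcal F,\ g|_{X_h}=f|_{X_h}\bigr\}.
\end{equation}
The direct problem asks for a bound on its $L_2$ error in terms of $h$.

For $\mathcal F=H^\beta(\Bd)$ with $\beta>d/2$, the error is $O(h^\beta)$.
Estimates of this kind are proved by comparing a function that vanishes at the
nodes with local polynomials \cite{Duchon,NWW}. The polynomials can be
controlled through their nodal values by the method of norming sets, which is
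due to Jetter, St\"ockler, and Ward \cite{JSW} and was adapted to Euclidean
domains by Wendland \cite{W}; see \cite{HRW} for a version with nested balls.

Weighted variation spaces for ReLU networks were introduced by DeVore, Nowak,
Parhi, and Siegel \cite{DNPS}. Li, Shi, and Zhou \cite{LSZ} defined their
ReLU$^s$ analogues $\Vs$ and obtained the rate $h^{(2s+1)/4}$ for
$\mathcal F=\Vs$ \cite[Theorem~3.1]{LSZ}. The Sobolev estimates do not give this
theorem by embedding, since for $d>2s$ the unit ball of $\Vs$ is not even
uniformly bounded. The proof in \cite[Appendix~B]{LSZ}, the only one we know of,
partitions the ball into cells, selects unisolvent nodes for each cell, and
builds a stable piecewise polynomial reconstruction operator. It then counts
the cells near each ridge hyperplane. This gives the result for nodes separated
from the boundary, and a further step extracts such nodes from a general set.

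In this paper, we estimate the error one point at a time. The argument has two
steps.
\begin{enumerate}
 \item[(1)] A function in $\Vs$ that vanishes on $X_h$ is dominated by its own
 integral representation, with each atom replaced by a multiple of the indicator
 of a thin slab (Proposition~\ref{prop:pointwise}).
 \item[(2)] Each of these multiples has $L_2$ norm $O(h^{(2s+1)/4})$, so
 Minkowski's inequality gives the direct theorem (Theorem~\ref{thm:direct}).
\end{enumerate}
From \cite{LSZ} we keep the reduction to zero data, the use of a representing
measure to pass to single atoms, and the observations that only nearby
hyperplanes matter and that caps of height about $h$ are critical. That a
ReLU$^s$ network with a fixed activation pattern is a polynomial is folklore.
Our contribution is to use this polynomial, taken at a point shifted inward, in
place of a reconstruction operator. No result of the papers above is used in the
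proofs. The inverse theorems and the network approximation theorem of
\cite{LSZ} do not depend on the direct theorem and are not treated here.

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:main} states
the results, and Section~\ref{sec:discussion} compares the proofs.
Appendix~\ref{app:proofs} contains the complete arguments, and
Appendix~\ref{app:notation} lists the notation.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d$ and $s$ are positive integers, and $\Pi_s$ is the space of
polynomials on $\R^d$ of degree at most $s$. Balls are open, and $\lambda B$ is
the ball concentric with $B$ whose radius is $\lambda$ times that of $B$.

\subsection{Weighted variation spaces}

For $\theta=(\xi,t)\in\Theta:=\mathbb S^{d-1}\times[-1,1)$, we always write
$\delta:=1-t\in(0,2]$, and we put
\[
 \ell_\theta(x):=\xi\cdot x-t,\qquad
 w_s(t):=\delta^{(d+2s)/4},\qquad
 \psi_\theta(x):=\frac{(\ell_\theta(x))_+^s}{w_s(t)}.
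\]
The atom $\psi_\theta$ is \emph{active} at $x$ if $\ell_\theta(x)>0$. Since
$\xi\cdot x\le|x|$,
\begin{equation}\label{eq:depth}
 \ell_\theta(x)\le\delta-(1-|x|)<\delta,\qquad x\in\Bd.
\end{equation}
For a finite signed Borel measure $\mu$ on $\Theta$, let
\[
 \Ts\mu(x):=\int_\Theta\psi_\theta(x)\dd\mu(\theta),\qquad x\in\Bd.
\]
By \eqref{eq:depth}, the atoms active somewhere in $\{|x|\le1-\varepsilon\}$
have $\delta>\varepsilon$, so they are uniformly bounded. Thus $\Ts\mu$ is well
defined, and it is continuous on $\Bd$ by dominated convergence. The space $\Vs$
consists of these functions, normed by
\[
 \vn{f}:=\inf\bigl\{\tv{\mu}:\Ts\mu=f\bigr\}.
\]
This is the space of \cite{LSZ}, with each element identified with its
continuous representative. The parameter value $t=1$, which is allowed there,
carries the zero atom and affects neither the space nor the norm.

\subsection{Minimum-norm interpolation problem}

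For $f\in\Vs$, let $\If$ be any solution of \eqref{eq:problem} with
$\mathcal F=\Vs$. The target $f$ is itself a competitor in that problem, so the
error $u=f-\If$ satisfies
\begin{equation}\label{eq:error}
 u|_{X_h}=0,\qquad \vn{u}\le2\vn{f}.
\end{equation}
Nothing else about the interpolant will be needed.

\section{Main Results}\label{sec:main}

We state the direct theorem and its companion lower bound first, and then the
pointwise estimate behind the direct theorem. All three are proved in
Appendix~\ref{app:proofs}.

\subsection{The Direct Theorem and Its Sharpness}

The next statement contains \cite[Theorem~3.1]{LSZ}, where $h$ is assumed to be
small.

\begin{theorem}\label{thm:direct}
Let $X_h\subset\Bd$ be any nonempty finite set, with fill distance $h$. Every
$u\in\Vs$ that vanishes on $X_h$ satisfies
\begin{equation}\label{eq:zeros}
 \lt{u}\lesssim_{d,s}h^{(2s+1)/4}\vn{u}.
\end{equation}
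Hence, for every $f\in\Vs$ and every minimum-norm interpolant $\If$,
\[
 \lt{f-\If}\lesssim_{d,s}h^{(2s+1)/4}\vn{f}.
\]
\end{theorem}

For completeness, we include the lower bound \cite[Theorem~3.2]{LSZ}. As in that
paper, it is obtained from a single atom supported on a small cap.

\begin{theorem}\label{thm:lower}
Suppose in addition that $0<\kappa<1$ and $|y|\le1-\kappa h$ for all $y\in X_h$.
Then
\[
 \sup\bigl\{\lt{u}:\vn{u}\le1,\ u|_{X_h}=0\bigr\}
 \asymp_{d,s,\kappa}h^{(2s+1)/4}.
\]
\end{theorem}

\subsection{The Pointwise Estimate}

Let $L=L(d,s)$ be the constant of Lemma~\ref{lem:norming}, which comes from the
equivalence of two norms on $\Pi_s$. Set $r:=Lh$, and for $\theta\in\Theta$
define
\begin{equation}\label{eq:K}
 \rho:=4\min\{r,\delta\},\qquad
 K_\theta(x):=\frac{\rho^s}{w_s(t)}\,\one_{\{|\ell_\theta(x)|\le\rho\}}.
\end{equation}

\begin{proposition}\label{prop:pointwise}
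If $u=\Ts\mu$ vanishes on $X_h$, then
\[
 |u(x)|\le(1+L)\int_\Theta K_\theta(x)\dd|\mu|(\theta)
 \qquad\text{for every }x\in\Bd.
\]
\end{proposition}

\begin{remark}
The function $K_\theta$ lives on a slab of thickness $2\rho$ whose cross
sections in $\Bd$ have radius $O(\sqrt\delta)$. Its $L_2$ norm is therefore
$O((\rho^2/\delta)^{(2s+1)/4})$, and the rate in Theorem~\ref{thm:direct} comes
from the inequality $\min\{r,\delta\}^2\le r\delta$.
\end{remark}

\section{Discussion and Conclusion}\label{sec:discussion}

Two features account for the brevity of the proof. First, the local polynomial
is read off from the representing measure instead of being reconstructed from
the data. This removes the partition, the unisolvent sets, the Vandermonde
bounds, and the cell count of \cite[Proposition~B.1 and Lemma~B.1]{LSZ}. Second,
the inward shift handles the boundary. It places a full ball of radius $r$
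inside the domain, and at the same time it switches off on that ball every atom
with $\delta<r$. Thus the nodes need not be thinned, and one volume estimate
serves for all atoms.

One could also shorten the proof in \cite{LSZ} by quoting the local polynomial
reproduction theorem of \cite{W}. That theorem is itself derived from a norming
inequality on cones and a Hahn--Banach argument, and after quoting it one must
still estimate the atoms and deal with the nodes near the boundary. The proof
given here needs only the norming inequality on a ball, and proves it.

Like the original argument, ours sees the nodes only through $h$. It leaves open
the question, raised in \cite{LSZ}, of the exact order of the error when the
nodes are not separated from the boundary.

\appendix
\section*{Appendix}

\section{Proofs of Theorems \ref{thm:direct} and \ref{thm:lower}}
\label{app:proofs}

We begin with the classical norming set argument \cite{JSW,W,HRW}.

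\begin{lemma}\label{lem:norming}
There is a constant $L=L(d,s)\ge2$ such that, for every ball $B\subset\Bd$ of
radius $r=Lh$ and every $p\in\Pi_s$,
\[
 \sup_{2B}|p|\le L\max_{X_h\cap B}|p|.
\]
\end{lemma}

\begin{proof}
All norms on $\Pi_s$ are equivalent. Hence there is $L=L(d,s)\ge2$ such that
\begin{equation}\label{eq:equiv}
 \sup_{2B}\bigl(|p|+r|\nabla p|\bigr)\le\frac L2\,M,
 \qquad M:=\sup_{\frac12B}|p|,
\end{equation}
for the unit ball $B$ with $r=1$, and so, by translation and dilation, for every
ball $B$ of any radius $r$. Now let $B\subset\Bd$ and $r=Lh$. Each
$z\in\frac12B$ lies within $h\le r/2$ of a node $y$. Then $y\in B$, and the
gradient bound in \eqref{eq:equiv} gives $|p(z)|\le|p(y)|+M/2$. Taking the
supremum over $z$ yields $M\le2\max_{X_h\cap B}|p|$, which we insert into
\eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pointwise}]
If $r>1/2$, then $\rho\ge\delta$, so $0\le\psi_\theta\le K_\theta$ on $\Bd$ by
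\eqref{eq:depth}, and the claim follows. Let $r\le1/2$. Fix $x\in\Bd$, put
$E:=\int_\Theta K_\theta(x)\dd|\mu|(\theta)$, and let $B$ be the ball of radius
$r$ centered at
\[
 c:=(1-2r)x.
\]
Then $x\in2B$ and $B\subset(1-r)\Bd$. Freeze the activation pattern at $c$:
\[
 p(y):=\int_{\{\theta:\ \ell_\theta(c)>0\}}
 \frac{\ell_\theta(y)^s}{w_s(t)}\dd\mu(\theta).
\]
On the domain of integration $\delta>r$ by \eqref{eq:depth}, so $1/w_s$ is
bounded there and $p\in\Pi_s$. For $y\in\Bd$,
\begin{equation}\label{eq:difference}
 u(y)-p(y)=\int_\Theta
 \bigl(\one_{\{\ell_\theta(y)>0\}}-\one_{\{\ell_\theta(c)>0\}}\bigr)
 \frac{\ell_\theta(y)^s}{w_s(t)}\dd\mu(\theta).
\end{equation}

Let $y\in B\cup\{x\}$, and suppose that $\psi_\theta$ is active at exactly one
of $y$ and $c$. We check that $|\ell_\theta(y)|\le\rho$ and
$|\ell_\theta(x)|\le\rho$.
\begin{itemize}
 \item If $\delta\ge r$, then $2B$ has diameter $\rho$. It contains $x$, $y$,
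 and a zero of $\ell_\theta$ on the segment $[c,y]$. Both bounds follow because
 $\ell_\theta$ is $1$-Lipschitz.
 \item If $\delta<r$, then $\psi_\theta$ is inactive on all of $B$ by
 \eqref{eq:depth}. Hence $y=x$ and $0<\ell_\theta(x)<\delta\le\rho$.
\end{itemize}
The integrand in \eqref{eq:difference} is therefore at most $K_\theta(x)$ in
absolute value, and so $|u-p|\le E$ on $B\cup\{x\}$. Since $u$ vanishes at the
nodes, $|p|\le E$ on $X_h\cap B$. Lemma~\ref{lem:norming} gives $|p(x)|\le LE$,
whence $|u(x)|\le(1+L)E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:direct}]
Fix $\theta$, and write $x\in\Bd$ as $x=z\xi+x'$ with $x'\perp\xi$. If
$K_\theta(x)\ne0$, then $|z-t|\le\rho$ and
\[
 |x'|^2<1-z^2\le2(1-z)\le2(\delta+\rho)\le10\delta.
\]
These points form a set of volume $\lesssim_d\rho\,\delta^{(d-1)/2}$, also when
$d=1$. As $\rho^2\le16r\delta$,
\[
 \lt{K_\theta}^2
 \lesssim_d\frac{\rho^{2s+1}\delta^{(d-1)/2}}{\delta^{(d+2s)/2}}
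 =\Bigl(\frac{\rho^2}{\delta}\Bigr)^{(2s+1)/2}
 \le(16Lh)^{(2s+1)/2}.
\]
Let $u=\Ts\mu$ vanish on $X_h$. The function $K_\theta(x)$ is nonnegative and
jointly Borel measurable, so Proposition~\ref{prop:pointwise} and Minkowski's
integral inequality give
\[
 \lt{u}\le(1+L)\int_\Theta\lt{K_\theta}\dd|\mu|(\theta)
 \lesssim_{d,s}h^{(2s+1)/4}\tv{\mu}.
\]
The infimum over $\mu$ gives \eqref{eq:zeros}, and the interpolation estimate
follows from \eqref{eq:error}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound is \eqref{eq:zeros}. For the lower bound, take any $\theta$ with
$\delta=\kappa h$; the hypothesis forces $\delta\le1$. Then
$\vn{\psi_\theta}\le1$, and $\psi_\theta$ vanishes on $X_h$ by \eqref{eq:depth}.
In the coordinates $x=z\xi+x'$, the cylinder
\[
 1-\delta/2<z<1-\delta/4,\qquad |x'|^2<\delta/4
\]
lies in $\Bd$, because $z^2<z$ there. Its volume is
$\asymp_d\delta^{(d+1)/2}$, and $\ell_\theta>\delta/2$ on it. Therefore
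\[
 \lt{\psi_\theta}^2\gtrsim_{d,s}\delta^{2s-(d+2s)/2+(d+1)/2}
 =(\kappa h)^{(2s+1)/2}.\qedhere
\]
\end{proof}

\section{Table of Notation}\label{app:notation}

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Notation}&\textbf{Meaning}&\textbf{Defined in}\\
\midrule
$a\lesssim_{d,s}b$&$a\le Cb$ with $C=C(d,s)$; $\asymp$ means both directions&\\
$X_h$, $h$&Node set and its fill distance&\eqref{eq:fill}\\
$\delta$, $\ell_\theta$&Cap height $1-t$ and affine function $\xi\cdot x-t$
 &Section~\ref{sec:prelim}\\
$w_s$, $\psi_\theta$&Weight and normalized atom&Section~\ref{sec:prelim}\\
$\Ts$, $\Vs$&Integral of the atoms, and its range&Section~\ref{sec:prelim}\\
$\If$&Any minimum-norm interpolant of $f$&Section~\ref{sec:prelim}\\
$L$, $r$&Norming constant and local radius $Lh$&Lemma~\ref{lem:norming}\\
$\rho$, $K_\theta$&Half-thickness of the slab, and slab majorant&\eqref{eq:K}\\
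\bottomrule
\end{tabular}
\end{center}

\end{document}
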